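# THE SUM OF A LINEAR AND A QUASICONCAVE FUNCTION: CANONICAL FORMS, PSEUDOCONVEXITY AND SOLUTION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martein and Carosi determined the canonical forms of a sum of a linear and a linear fractional function that is pseudoconvex on the nonnegative orthant. We replace the ratio with an arbitrary continuous quasiconcave function $g$, and the orthant with any convex set having nonempty interior. We prove that if $a\neq0$ and $a^Tx+g(x)$ is quasiconvex, then $g$ depends only on $a^Tx$ and on one further linear form. For pseudoconcave $g$ of class $C^2$, we characterize the pseudoconvexity of the sum through two canonical forms and a condition on critical points. The linear fractional theorem follows, together with its boundary cases. We also prove that, in a quasiconvex sum of $k\ge2$ continuous quasiconcave functions defining an open map on an open convex set, all the summands are functions of $k$ linear ratios with a common denominator. Finally, we describe a simplex-like method for minimizing a pseudoconvex sum of a linear and a quasiconcave function on a polytope.

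**Keywords:** Pseudoconvexity, quasiconcavity, fractional programming.

**Mathematics Subject Classification:** 90C32, 26B25

## 1 Introduction

Models that combine an absolute criterion with a relative one lead to the sum of a linear function and a ratio. Generalized convexity is not preserved by addition, so such a sum may have local minima that are not global. It is therefore useful to know when the sum is pseudoconvex. A function $f$, differentiable around a convex set $C$, is pseudoconvex on $C$ when

$$x,x'\in C,\ f(x')<f(x)\ \Rightarrow\ \nabla f(x)^T(x'-x)<0.$$

It is then quasiconvex, that is, its lower level sets are convex.

For the function $a^Tx+(c^Tx+c_0)/(d^Tx+d_0)$, the maximal domains of pseudoconvexity are given in [3]. From them Martein and Carosi [13, Theorem 2] derived five canonical forms on the nonnegative orthant. All five satisfy $\operatorname{rank}[a,c,d]\le2$. Other characterizations concern quadratic fractional functions [1], sums of two linear ratios [4], and ratios involving a power of an affine function [5, 6]. Each treats a family described by finitely many coefficients.

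For arbitrary summands, the closest result is that of Debreu and Koopmans [8] on quasiconvex sums of functions of separate groups of variables (see [12] for a recent development). Functions that remain quasiconvex under all multiples of a linear perturbation are studied in [11], and single pseudolinear functions in [10, 15].

In this paper no formula is prescribed, the variables are not separated, and only one linear term is added. We show that the rank restriction in [13] is a consequence of the continuity and quasiconcavity of the ratio alone. Our results thus cover every pseudolinear summand, every continuous concave function divided by a positive affine one, and every nonnegative continuous concave function divided by a positive continuous convex one. They do not cover those cases of [1, 5, 6] in which the nonlinear summand is not quasiconcave.

Section 2 contains three lemmas. Section 3 gives the main results, Theorems 4 and 6, and derives the theorem of [13]. Section 4 treats several summands, and Section 5 extends the optimal level solution approach of [2, 13].

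## 2 Statement of the problem and preliminary results

Let $C\subseteq\Re^n$ be convex with nonempty interior $X$; the model case is $C=\Re^n_+$. We study

$$f(x)=a^Tx+g(x),\qquad a\ne0,$$

where $g$ is continuous and quasiconcave on $C$. The sets $X_t=\{x\in X:a^Tx=t\}$ are called *slices*, and $D^+$ denotes the right derivative.

**Lemma 1** *Let $h(t,z)=h_0(t)+w(t)^Tz$ be concave on the product of an open interval and an open ball. Then $w$ is constant.*

*Proof.* We may assume that the ball contains $\{\|z\|\le\rho\}$, $\rho>0$. For $t_1<t_2$, apply concavity at the midpoint of $(t_1,z)$ and $(t_2,-z)$ and maximize over $\|z\|\le\rho$. This gives

$$\rho\|w(t_1)-w(t_2)\|\le 2h_0\Big(\frac{t_1+t_2}2\Big)-h_0(t_1)-h_0(t_2)\le\frac{t_2-t_1}2\big(D^+h_0(t_1)-D^+h_0(t_2)\big).$$

Adding these estimates over $N$ equal subintervals of $[t_1,t_2]$ gives the same bound divided by $N$. Let $N\to\infty$. □

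**Lemma 2** *Let $K\subseteq X$ be convex and let $T$ be an open interval. Suppose that for each $t\in T$ there are a unit vector $b_t\perp a$ and a number $\eta(t)$ such that the hyperplane $b_t^Tx=\eta(t)$ meets $X_t$ and*

$$\{x\in X_t:b_t^Tx<\eta(t)\}\subseteq K\cap X_t\subseteq\{x\in X_t:b_t^Tx\le\eta(t)\}.$$

*Then $b_t$ is a constant vector $b$, $\eta$ is concave, and*

$$b^Tx\le\eta(t)+D^+\eta(t)(a^Tx-t)\qquad\forall x\in K,\ \forall t\in T.$$

*Proof.* Fix $t_0\in T$, put $b=b_{t_0}$, and take $x_0\in X_{t_0}$ with $b^Tx_0=\eta(t_0)$. For small $\epsilon>0$, the point $x_0-\epsilon b$ is relatively interior to $K\cap X_{t_0}$. It is interior to $K$, because $K$ has points on both sides of the slice. Moreover $x_0+\epsilon b\notin\operatorname{cl}K$, since otherwise $x_0$ would be interior to $K$.

Use the coordinates $t=a^Tx$, $y=b^Tx$ and $z\in\{a,b\}^\perp$. For $(t,z)$ near its value at $x_0$, the segment $|y-\eta(t_0)|\le\epsilon$ lies in $X$, starts in $\operatorname{int}K$ and ends outside $\operatorname{cl}K$. The height $h(t,z)$ at which it leaves $K$ is concave. It is also affine in $z$, being the unique solution of $b_t^Tx=\eta(t)$ on the segment.

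Since $h(t_0,\cdot)$ is constant, Lemma 1 shows that $h$ does not depend on $z$. Hence $b_t=b$ and $\eta=h$ near $t_0$, which proves the first two assertions.

By concavity, the final inequality holds at all points of $\operatorname{cl}K$ with $a^Tx\in T$. It is an equality at some point of $X_t\cap\operatorname{cl}K$, and it extends to $K$ along the segments starting from that point. □

The next lemma is the classical second order criterion (see [7]), in a form that includes boundary points. Pseudoconvexity on closed sets is also studied in [6].

**Lemma 3** *Let $h$ be of class $C^2$ around $C$. Then $h$ is pseudoconvex on $C$ if and only if every critical point of $h$ in $C$ is a local minimum on $C$ and*

$$x\in X,\ \nabla h(x)\ne0,\ \nabla h(x)^Tv=0\ \Rightarrow\ v^T\nabla^2h(x)v\ge0.\tag{1}$$

*Proof.* Necessity is immediate, since a violation of (1) gives a strict local maximum along a line.

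For sufficiency, note that (1) extends by continuity to noncritical boundary points. Suppose that $h(x+v)<h(x)$ and $\nabla h(x)^Tv\ge0$, with $x,x+v\in C$. Let $s_0<1$ be the last maximum point of $\varphi(s)=h(x+sv)$ on $[0,1]$. Then $\varphi'(s_0)=0$. The point $x+s_0v$ is not a local minimum, so it is not critical.

Decomposing $v$ along $\nabla h$ and its orthogonal complement, we obtain from (1) that $\varphi''\ge-M|\varphi'|$ on a right neighbourhood of $s_0$, for some constant $M$. There $e^{-Ms}\varphi'(s)$ is nondecreasing wherever it is negative. As it vanishes at $s_0$, it cannot become negative. This contradicts the choice of $s_0$. □

## 3 Theoretical properties and canonical forms

Let $J$ be the set of levels $t$ such that $g$ takes more than one value on $X_t$. Let $\Omega$ be the set of pairs $(p,q)$ such that $f$ takes values both below and above $p$ on $X_{p+q}$. Both sets are open by continuity.

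**Theorem 4** *Let $g$ be continuous and quasiconcave on $C$, and let $f=a^Tx+g$, $a\neq0$, be quasiconvex on $C$. If $J=\emptyset$, then $g$ is a function of $a^Tx$. Otherwise $J$ is an interval and there is a unit vector $b\perp a$ such that:*

*i) $g(x)=G(a^Tx,b^Tx)$ on $C$, where $G$ is nondecreasing in its second variable;*

*ii) for $(p,q)\in\Omega$ and $x\in X_{p+q}$, the numbers $f(x)-p$ and $b^Tx-\psi(p,q)$ have the same sign. Here $\psi$ is continuous on $\Omega$, strictly increasing in the direction $(1,-1)$, and convex in $p$ and concave in $q$ on every open rectangle in $\Omega$.*

*Proof.* Put $P=f$ and $Q=-g$. These functions are continuous and quasiconvex, and $P+Q=a^Tx$. Call $x\in X$ *active* if it maximizes neither $P$ nor $Q$ on its slice, that is, if $(P(x),Q(x))\in\Omega$. The active points form an open set.

*Step 1: the local structure.* Let $(p,q)\in\Omega$. The sets $\{P<p\}$ and $\{Q\le q\}$ divide $X_{p+q}$ into two nonempty convex parts, the first of which is relatively open. We separate them, as is usual for quasimonotone functions [14]. This gives a unique unit vector $b(p,q)\perp a$ and a unique number $\psi(p,q)$ such that

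$$P(x)<p\iff b(p,q)^Tx<\psi(p,q),\qquad x\in X_{p+q}.\tag{2}$$

Consider an open rectangle in $\Omega$. Lemma 2 applied to $\{P<p\}$ shows that $b$ is independent of $q$ and that $\psi$ is concave in $q$. Applied to $\{Q\le q\}$, with normal $-b$, it shows that $b$ is independent of $p$ and that $\psi$ is convex in $p$. Thus $b$ is locally constant. A finite convex-concave function on an open rectangle is continuous [16, Theorem 35.1], so $\psi$ is continuous.

Each line $p+q=t$ meets $\Omega$ in an interval. Along it $b$ is constant, and $\psi$ increases strictly with $p$ because $P$ takes all intermediate values on $X_t$. Applying (2) to $(p+\epsilon,q-\epsilon)$ and letting $\epsilon\downarrow0$, we get $P(x)\le p\iff b^Tx\le\psi(p,q)$. This is ii), except that $b$ is so far only locally constant. By (2) we also have

$$x,x'\in X_t,\ g(x)<g(x')\ \Rightarrow\ b^Tx<b^Tx'.\tag{3}$$

*Step 2: slopes.* At an active point $x$ we have $b^Tx=\psi(P(x),Q(x))$. Let $\sigma$ and $\tau$ be the right partial derivatives of $\psi$ with respect to $p$ and $q$ at $(P(x),Q(x))$. Since $\psi(p+\epsilon,q)>\psi(p,q+\epsilon)$, we have $\sigma\ge\tau$. The inequality of Lemma 2 gives, for all $x'\in X$,

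$$\begin{aligned}Q(x')\le Q(x)&\ \Rightarrow\ b^T(x'-x)\ge\sigma\,a^T(x'-x),\\ P(x')\le P(x)&\ \Rightarrow\ b^T(x'-x)\le\tau\,a^T(x'-x).\end{aligned}\tag{4}$$

*Step 3: $J$ is an interval.* Suppose that some level outside $J$ has points of $J$ on both sides. After a translation and the addition of constants, this level is $0$ and $P=Q=0$ on $X_0$. By quasiconvexity, if $P$ or $Q$ is negative somewhere on one side of $X_0$, then it is nonnegative on the other side. Exchanging $P$ and $Q$ if necessary, we are in one of two cases:

- **Case I:** $P\ge0$ and $Q\ge0$ on the side $a^Tx>0$.
- **Case II:** $Q\ge0$ on the side $a^Tx<0$.

Consider any segment going from $X_0$ into the indicated side. In Case I, quasiconvexity makes both $P$ and $Q$ nondecreasing along it. In Case II, $Q$ is nondecreasing, and hence $P$ is strictly decreasing.

Choose such a segment $x(r)=x(0)+rv$, $r\in[0,1]$, with $x(1)$ active. Let $r_0\in[0,1)$ be the last value for which $x(r)$ is not active. On $(r_0,1]$ the vector $b$ is constant. Put $\kappa=b^Tv/a^Tv$, and replace $\psi,\sigma,\tau$ with $\psi-\kappa(p+q)$, $\sigma-\kappa$, $\tau-\kappa$. The new $\psi$ is still convex-concave, and $\psi(P(x(r)),Q(x(r)))$ is constant on $(r_0,1]$.

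We first prove that

$$|\sigma(r)\tau(r)|\to+\infty\quad\text{as }r\downarrow r_0.\tag{5}$$

Let $s\in\{0,r_0\}$ and let $\delta>0$ be small. If $x(s)$ maximizes $Q$ on its slice, then (4) with $x=x(r)$ and $x'=x(s)-\delta b$ gives

$$\sigma(r)\,a^Tv\ge\frac\delta{r-s},\qquad r\in(r_0,1].$$

In Case I, if $x(s)$ maximizes $P$ on its slice, the point $x'=x(s)+\delta b$ likewise gives $-\tau(r)\,a^Tv\ge\delta/(r-s)$.

In Case I both estimates hold for $s=0$, so $\sigma$ and $-\tau$ have a positive lower bound. At least one of the estimates holds for $s=r_0$, and (5) follows.

In Case II we claim that $x(r_0)$ maximizes $Q$ on its slice. If not, then $r_0>0$ and $x(r_0)$ maximizes $P$ on a slice where $P$ is not constant. By continuity there is $w\in X$ with $P(w)<P(x(r_0))$ and $a^Tw>a^Tx(r_0)$. Prolong $[w,x(r_0)]$ slightly beyond $x(r_0)$ to a point $w'\in X$. The segment $[x(0),w']$ crosses the slice of $x(r_0)$, and $P$ decreases strictly along it. Hence $P(w')<P(x(r_0))$, against the quasiconvexity of $P$ on $[w,w']$. This proves the claim. It follows that $\tau\le\sigma<0$ and $\sigma\to-\infty$, so (5) holds again.

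We now show that $|\sigma\tau|$ is nondecreasing. Take $r<r'$ in a small neighbourhood of a point of $(r_0,1]$. Let $(p,q)$ and $(p',q')$ be the corresponding values of $(P,Q)$; they lie in a common open rectangle in $\Omega$. Put $\Delta p=p'-p$ and $\Delta q=q'-q$, and let $\sigma',\tau'$ be the slopes at $r'$. Since $\psi(p,q)=\psi(p',q')$, convexity and concavity give

$$\sigma\Delta p\le\psi(p',q)-\psi(p,q)\le-\tau'\Delta q,\qquad-\tau\Delta q\le\psi(p,q)-\psi(p,q')\le\sigma'\Delta p.$$

In both cases $\sigma\Delta p\ge0$ and $-\tau\Delta q\ge0$. Therefore

$$|\sigma||\Delta p|\le|\tau'||\Delta q|,\qquad|\tau||\Delta q|\le|\sigma'||\Delta p|.$$

As $\sigma\tau\ne0$ and $\Delta p+\Delta q\ne0$, neither increment vanishes. Multiplying the inequalities, we get $|\sigma\tau|\le|\sigma'\tau'|$. Thus $|\sigma\tau|$ is locally nondecreasing, and hence nondecreasing, on $(r_0,1]$. This contradicts (5).

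*Step 4: conclusion.* The map $(p,q)\mapsto p+q$ from $\Omega$ onto the interval $J$ is open and has connected fibres. So $\Omega$ is connected and $b$ is constant. Put $b=0$ if $J=\emptyset$.

By (3) and the definition of $J$, the conditions $a^Tx=a^Tx'$ and $b^Tx\le b^Tx'$ imply $g(x)\le g(x')$ for $x,x'\in X$. For $x,x'\in C$, apply this to their images under a homothety centred in $X$, and let its ratio increase to $1$. □

**Remark 5** *Continuity cannot be dropped. On $\Re^3_+$, let $g=0$ for $x_1<1$, $g=1$ for $x_1>1$, and $g=x_2/(1+x_2+x_3)$ for $x_1=1$. Then $g$ is quasiconcave and $x_1+g$ is quasiconvex, but the level lines of $g$ on $x_1=1$ are not parallel.*

We can now characterize pseudoconvexity.

**Theorem 6** *Let $g$ be of class $C^2$ around $C$ and pseudoconcave on $X$, and let $a\neq0$. Then $f=a^Tx+g$ is pseudoconvex on $C$ if and only if every critical point of $f$ in $C$ is a local minimum on $C$ and one of the following conditions holds:*

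*i) $g$ is a function of $a^Tx$;*

*ii) $J$ is a nonempty interval and*

$$b^Tx=\psi(f(x),-g(x))\qquad\text{for all }x\in X\text{ with }a^Tx\in J,\tag{6}$$

*where $\operatorname{rank}[a,b]=2$ and $\psi$ is a $C^2$ function on an open subset of $\Re^2$ satisfying*

$$\psi_{pp}\ge0\ge\psi_{qq},\qquad\psi_p>\psi_q.\tag{7}$$

*Proof.* Let $f$ be pseudoconvex. The condition on critical points is clear, and Theorem 4 applies. If $J=\emptyset$ we have i), so let $J\ne\emptyset$.

If $x\in X$ and $\nabla g(x)$ is a multiple of $a$, then $x$ maximizes $g$ and minimizes $f$ on its slice, so $a^Tx\notin J$. Consequently every $x\in X$ with $a^Tx\in J$ is active, and (6) holds. At these points $\nabla g=G_ta+G_yb$ with $G_y>0$.

The map $(t,y)\mapsto(t+G,-G)$ has Jacobian $-G_y\ne0$, and $\psi$ is the second component of its local inverse. Thus $\psi$ is of class $C^2$ on $\Omega$. Differentiating (6), we get

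$$b=\psi_p\nabla f-\psi_q\nabla g=\psi_pa+(\psi_p-\psi_q)\nabla g.\tag{8}$$

Hence $(\psi_p-\psi_q)G_y=1$. Together with Theorem 4 ii), this gives (7).

For the converse we verify (1). If $a^Tx\notin J$ and $\nabla f(x)\ne0$, then the directions orthogonal to $\nabla f(x)$ are those of the slice, on which $f$ is constant. If $a^Tx\in J$, differentiate (6) twice along $v$. Writing $f'=\nabla f^Tv$ and $g'=\nabla g^Tv$, we obtain

$$(\psi_p-\psi_q)\,v^T\nabla^2f\,v=-\psi_{pp}f'^2+2\psi_{pq}f'g'-\psi_{qq}g'^2.\tag{9}$$

The right side is nonnegative when $f'=0$, and Lemma 3 applies. □

**Remark 7** *The function $\psi$ is a free parameter. Let $\operatorname{rank}[a,b]=2$, let $\psi\in C^2(\Re^2)$ satisfy (7), and let $p\mapsto\psi(p,t-p)$ be onto $\Re$ for every $t$. Then $b^Tx=\psi(f,a^Tx-f)$ defines a $C^2$ function $f$ on $\Re^n$. By (8), neither $f$ nor $g=f-a^Tx$ has critical points. By (9) and Lemma 3, $f$ is pseudoconvex and $g$ is pseudoconcave. For instance, $\psi=e^p-e^q$ gives*

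$$f(x)=\log\frac{b^Tx+\sqrt{(b^Tx)^2+4e^{a^Tx}}}2.\tag{10}$$

The relation $c=\beta a+\gamma d$ of [13] has the following nonlinear version.

**Corollary 8** *Let $h$ be continuous and concave on $C$, let $d^Tx+d_0>0$ on $C$, and let $\operatorname{rank}[a,d]=2$. If $a^Tx+h(x)/(d^Tx+d_0)$ is quasiconvex on $C$, then $h$ is a function of $a^Tx$ and $d^Tx$.*

*Proof.* The ratio $g$ is quasiconcave, so $g=G(a^Tx,b^Tx)$, possibly with $b=0$. If $d\in\operatorname{span}\{a,b\}$, we are done. Otherwise choose $w$ with $a^Tw=b^Tw=0$ and $d^Tw=1$. For $x\in X$, any $v$, and small $t,z$, we have

$$h(x+tv+zw)=h(x+tv)+z\,g(x+tv).$$

By Lemma 1, $g$ is constant, so $h$ is a multiple of $d^Tx+d_0$. □

**Corollary 9** *Let $a\in\Re^n$, $d\in\Re^n_+\setminus\{0\}$ and $d_0>0$. The function $f(x)=a^Tx+\frac{c^Tx+c_0}{d^Tx+d_0}$ is pseudoconvex on $\Re^n_+$ exactly in the following cases, where $c_0^*=c_0-\gamma d_0$:*

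*i) $a=\alpha d$ with $\alpha\ge0$;*

*ii) $c=\gamma d$ with $c_0^*\ge0$;*

*iii) $a=\alpha d$ and $c=\gamma d$, with $\alpha d_0^2<c_0^*<0$;*

*iv) $\operatorname{rank}[a,d]=2$, $c=\beta a+\gamma d$, $\beta\ne0$, $\beta a\in\Re^n_+$, and the numbers $c_0^*$ and $d_0+\beta$ are nonnegative and not both zero.*

*Proof.* Put $\theta=d^Tx+d_0$, and suppose first that $a=\alpha d$.

- If $\alpha\ge0$, then $f$ is a convex function divided by a positive affine one, so it is pseudoconvex.
- If $\alpha<0$ and $\operatorname{rank}[c,d]=2$, the lower level sets are given by $c^Tx+c_0\le\lambda\theta-\alpha\theta(\theta-d_0)$. The right side is strictly convex in $\theta$, so $f$ is not quasiconvex.
- If $\alpha<0$ and $c=\gamma d$, then $f$ equals $\alpha\theta+c_0^*/\theta$ up to a constant. Its derivative is negative on $[d_0,+\infty)$ when $c_0^*>\alpha d_0^2$. Otherwise it has a critical point that is a strict maximum.

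Now let $\operatorname{rank}[a,d]=2$. By Corollary 8 we may assume $c=\beta a+\gamma d$. Put $L_1=\beta a^Tx+c_0^*$ and $L_2=\theta+\beta$, so that $\theta^2\nabla f=\theta L_2a-L_1d$. At a noncritical point, the directions orthogonal to $\nabla f$ are those with $(a^Tv,d^Tv)=s(L_1,\theta L_2)$, $s\in\Re$. For them $v^T\nabla^2f\,v=2s^2L_1L_2$. Hence (1) says that $L_1L_2\ge0$ on $X$.

For $\beta=0$ this is ii), and there are no critical points. For $\beta\ne0$ the gradients of $L_1$ and $L_2$ are independent, so (1) prevents either function from vanishing on $X$. As $L_2$ is unbounded above, (1) holds exactly when both are positive on $X$. This means $\beta a\in\Re^n_+$, $c_0^*\ge0$ and $d_0+\beta\ge0$.

Under these conditions $f$ has a critical point in $\Re^n_+$ only if $c_0^*=d_0+\beta=0$. In that case the origin is critical and $f(x)-f(0)=L_1L_2/(\beta\theta)<0$ on $X$. Lemma 3 completes the proof. □

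With strict inequalities in iv), this is [13, Theorem 2]. Strictness is needed for pseudoconvexity on an open convex set containing the orthant. On the orthant itself equality may occur, as in $x_1+x_1/(x_2+1)$.

## 4 Sums of several quasiconcave functions

We now allow any number of summands, none of which has to be linear. The necessary condition below shows that linear ratios appear even though none is assumed.

**Theorem 10** *Let $g_1,\dots,g_k$, $k\ge2$, be continuous and quasiconcave on a nonempty open convex set $X\subseteq\Re^n$, and let their sum be quasiconvex. Assume one of the following conditions:*

*a) the map $(g_1,\dots,g_k):X\to\Re^k$ is open, in which case we put $r=k$;*

*b) the $g_i$ are real analytic, no nonempty subfamily has a constant sum, and the maximal rank $r$ of their gradients is at least $2$.*

*Then there are affine functions $\ell_0,\dots,\ell_r$, with $\ell_0>0$ on $X$, such that every $g_i$ is a function of $\ell_1/\ell_0,\dots,\ell_r/\ell_0$ on $X$.*

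*Proof.* The case $r=n$ is trivial, so let $r<n$. Put $f_0=\sum g_i$ and $f_i=-g_i$ for $i\geq1$. These $k+1$ quasiconvex functions have sum zero. Hence the convex set

$$F(x)=\{x'\in X:f_i(x')\le f_i(x),\ i=0,\dots,k\}$$

is the fibre of $(g_1,\dots,g_k)$ through $x$. We prove the following property at every $\bar x\in X$ under a), and at some $\bar x$ under b).

(L) *There are coordinates $(y,z)\in\Re^r\times\Re^{n-r}$ centred at $\bar x$ in which the nearby fibres are locally the flats $y=\eta+W(\eta)z$, with $\eta$ in an open cube $B$ centred at $0$. The matrix $W$ is Lipschitz and, for each small $z$, the Jacobian $M$ of $\eta\mapsto W(\eta)z$ is a scalar matrix almost everywhere.*

*Step 1: the fibres under a).* Any $k$ of the $f_i$ form an open map, and so no $f_i$ has a local minimum. Let $N_i(x)$ be the set of unit vectors $\nu$ such that $\nu^T(x'-x)\le0$ whenever $f_i(x')\le f_i(x)$. The set $\{f_i<f_i(x)\}$ is open, convex, and dense in $\{f_i\le f_i(x)\}$. Therefore $N_i(x)\ne\emptyset$, the graph of $N_i$ is closed, and the defining inequality is strict when $f_i(x')<f_i(x)$.

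Choose any $\nu_i\in N_i(x)$, $i=0,\dots,k$. Every $x'$ satisfies $f_i(x')\le f_i(x)$ for some $i$, so no $v$ has $\nu_i^Tv>0$ for all $i$. By Gordan's theorem there is a nontrivial relation $\sum\lambda_i\nu_i=0$ with $\lambda_i\ge0$. Any $k$ of the $f_i$ can be decreased simultaneously, so every such relation has all $\lambda_i>0$. A second independent relation could be used to make a coefficient vanish while keeping the others nonnegative. Hence the $\nu_i$ have rank $k$. Moreover,

$$F(x)=\{x'\in X:\nu_i^T(x'-x)=0,\ i=0,\dots,k\}.$$

The inclusion $\subseteq$ follows from the positive relation. Conversely, the equations give $f_i(x')\ge f_i(x)$ for all $i$, and equality follows by summing.

Take orthonormal coordinates with $\bar x=0$ and $F(0)=X\cap\{y=0\}$, and write $\hat\nu$ for the $y$-part of $\nu$. By compactness and the closed graph property, there are a ball $V\subseteq X$ centred at $0$ and $m>0$ such that

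$$\max_i|\hat\nu_i^T\xi|\ge m\|\xi\|\qquad\text{for all }\xi\in\Re^k,\ \nu_i\in N_i(x_i),\ x_0,\dots,x_k\in V.\tag{11}$$

So the fibres meeting $V$ lie on graphs of affine functions of $z$ with slope at most $1/m$. Those passing close to $0$ have the form stated in (L).

*Step 2: property (L) under a).* Choose $B$ and $\rho>0$ so that $(\eta+W(\eta)z,z)\in V$ for $\eta\in B$ and $\|z\|\le\rho$. Let $\eta,\eta'\in B$. If $f_i(\eta',0)\le f_i(\eta,0)$, take $\nu\in N_i(\eta,0)$. Comparing the two fibres gives

$$\hat\nu^T\big(\eta'-\eta+(W(\eta')-W(\eta))z\big)\le0.$$

Using both $z$ and $-z$, we obtain

$$|\hat\nu^T(W(\eta')-W(\eta))z|\le|\hat\nu^T(\eta'-\eta)|,\qquad\|z\|\le\rho.\tag{12}$$

In the opposite case, (12) holds with $\nu\in N_i(\eta',0)$. By (11), $W$ is Lipschitz. By Rademacher's theorem [9], it is differentiable almost everywhere.

For a rational vector $v$, consider the set of those $\eta$ for which $\hat\nu^Tv$ takes both signs on $N_i(\eta,0)$. This is an $F_\sigma$ set. Each of its points is the strict minimum of $f_i(\cdot,0)$ on the line through it with direction $v$. So the set meets each such line at most once, and it is null by Fubini's theorem. Note also that $\hat\nu\ne0$, since $\nu$ is orthogonal to a graph over $z$. Thus, for almost every $\eta$, the vectors $\hat\nu$ with $\nu\in N_i(\eta,0)$ are positive multiples of a single vector $\hat\nu_i$.

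Fix $\eta$ where this holds for all $i$ and $W$ is differentiable. In (12) put $\eta'=\eta+sv$ with $v\perp\hat\nu_i$, and divide by $s$. Let $s\downarrow0$ along a sequence for which the normals converge. We get $\hat\nu_i^TMv=0$, so each $\hat\nu_i$ is a left eigenvector of $M$. These $k+1$ vectors span $\Re^k$, and their only relation has no zero coefficient. Their eigenvalues therefore coincide, and $M$ is scalar.

*Step 3: property (L) under b).* By analyticity we can choose $\bar x$ near which every subfamily of $\nabla f_0,\dots,\nabla f_k$ has its maximal rank. Near $\bar x$, the gradients cannot be split into two nonempty groups whose spans meet only at $0$. Indeed, such a splitting would persist on an open set. Each group of functions would then have a constant sum there, and hence on $X$, against b). In particular, no gradient vanishes near $\bar x$.

By the constant rank theorem, the nearby fibres are manifolds of dimension $n-r$. Being convex, they are flat, and they have the form in (L) with $W$ analytic.

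Let $x,x'$ be points of one fibre, both near $\bar x$. Then $x'$ maximizes $\nabla f_i(x)^T(\cdot)$ on $\{f_i\le f_i(x)\}$, so $\nabla f_i(x')$ is parallel to $\nabla f_i(x)$. Differentiating $f_i(\eta+W(\eta)z,z)=f_i(\eta,0)$ with respect to $\eta$ now shows that $\nabla_yf_i(\eta,0)$ is a left eigenvector of $I+M$. These vectors span $\Re^r$ and satisfy the same linear relations as the full gradients. Two distinct eigenvalues would produce a forbidden splitting, so $M$ is scalar.

*Step 4: the local ratios.* Assume (L). The $j$-th component of $W(\eta)z$ depends only on $\eta_j$, and the derivatives of different components agree almost everywhere on $B$. Since $r\ge2$, they are all equal to one constant. By linearity in $z$, we have $W(\eta)z=(\mu^Tz)\eta+W(0)z$ for some $\mu$. The fibres are therefore

$$y-W(0)z=(1+\mu^Tz)\,\eta.$$

Let $L$ be the $(r+1)$-dimensional space of affine functions spanned by $1+\mu^Tz$ and the components of $y-W(0)z$. For $x$ near $\bar x$, the affine functions vanishing on $F(x)$ form the $r$-dimensional space $\{\ell\in L:\ell(x)=0\}$.

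*Step 5: the global ratios.* Under a), the spaces belonging to two distinct nearby fibres span $L$. So $L$ is locally independent of $\bar x$, and hence it is the same throughout $X$. By Step 4, its elements have no common zero in $X$.

Under b), the affine function $x'\mapsto\nabla g_i(x)^T(x'-x)$ belongs to $L$ for $x$ near $\bar x$, and so for all $x\in X$ by analyticity. If $L$ had a common zero in $X$, then $g_i$ would be constant along every segment starting from it. This is excluded by b).

In both cases the common zero set $Z$ of $L$ misses $X$. If $Z=\emptyset$, then $1\in L$. Otherwise some hyperplane contains $Z$ and misses $X$, and its defining function belongs to $L$. Hence $L$ has a basis $\ell_0,\dots,\ell_r$ with $\ell_0>0$ on $X$.

Suppose that the ratios $\ell_j/\ell_0$ agree at $x$ and $x'$. Then any element of $L$ vanishing at one point of $[x,x']$ vanishes on the whole segment. Under a) this gives $x'\in F(x)$. Under b) it shows that every $g_i$ has zero derivative along the segment. In either case $g_i(x)=g_i(x')$. □

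**Remark 11** *The number of ratios cannot be reduced. If $\ell_0,\dots,\ell_k$ are linearly independent, the functions $g_i=\exp(\ell_i/\ell_0)$ satisfy all the hypotheses on $\{\ell_0>0\}$, and their fibres have codimension $k$. The condition $r\ge2$ is also needed. Indeed, $g_1=g_2=x_1+\sqrt{x_1^2+x_2}$ is quasiconvex and quasiconcave on $x_2>0$, but its level lines $x_2=s^2-2sx_1$ are neither parallel nor concurrent.*

## 5 Sequential methods

We return to $f=a^Tx+g$, $a\neq0$, with $g$ quasiconcave and $f$ pseudoconvex on $\Re^n_+$. We wish to minimize $f$ on a nonempty polyhedron $S\subseteq\Re^n_+$.

Let $b$ be as in Theorem 4, with $b=0$ if $J=\emptyset$. Any gradient of $g$ that is not parallel to $a$ determines $b$, as its normalized component orthogonal to $a$. Consider the parametric linear program

$$P(t):\ \min\{b^Tx:\ x\in S,\ a^Tx=t\}.$$

**Theorem 12** *Suppose that $S$ has no recession direction $w$ with $a^Tw=0$ and $b^Tw<0$. For each feasible level $t$, let $x(t)$ solve $P(t)$, and put $z(t)=f(x(t))$. Then:*

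*i) $x(t)$ minimizes $f$ on $S\cap\{a^Tx=t\}$;*

*ii) if $t_0$ is a local minimum of $z$, then $x(t_0)$ minimizes $f$ on $S$;*

*iii) if $f$ attains its minimum on $S$, it does so on a face of dimension at most one.*

*Proof.* The assumption makes every feasible $P(t)$ solvable, and i) follows from Theorem 4 i). For ii) we argue as in [13, Theorem 9]. If $x\in S$ is near $x(t_0)$, then $f(x)\ge z(a^Tx)\ge z(t_0)$, and a local minimum of a pseudoconvex function is global. For iii), choose $x(t)$ to be a vertex of $S\cap\{a^Tx=t\}$ at an optimal level. □

If such a direction $w$ exists, Theorem 4 i) shows that the infimum at level $t$ is $\lim_{s\to+\infty}f(x+sw)$, for any feasible $x$ at that level.

When $S$ is a polytope, the parametric simplex method with an anticycling rule produces $x(t)$, which is affine on each of finitely many stability intervals. This leads to the following procedure.

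**Step 0** Compute $t_{\min}=\min_Sa^Tx$ and an optimal basis for $P(t_{\min})$.

**Step 1** Find the stability interval $[t_{\min},t_{\max}]$. On it, compute the largest minimum point $\hat t$ of the pseudoconvex function $z$.

**Step 2** If $\hat t<t_{\max}$, or if $t_{\max}=\max_Sa^Tx$, STOP: $x(\hat t)$ is optimal. Otherwise move to the next stability interval by dual simplex pivots and return to Step 1.

The function $z$ is nonincreasing on every interval that is left behind. The final $\hat t$ is therefore a local minimum of $z$, and Theorem 12 applies.

**Example 13** *Let $f$ be given by (10), with $a^Tx=x_1-x_2$ and $b^Tx=x_3-x_1$. This $b$ may be used in $P(t)$, since adding a multiple of $a$ or multiplying by a positive number does not change the solutions. Let $S=\{x\in\Re^3_+:x_1+x_2=1,\ x_2\le x_3\le1\}$. For $t\in[-1,1]$ we find*

$$x(t)=\tfrac12(1+t,\,1-t,\,1-t)^T,\qquad z(t)=\log\frac{-t+\sqrt{t^2+4e^t}}2.$$

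*Since $z'(0)=0$, the minimum value is $0$. It is attained at $(\frac12,\frac12,\frac12)^T$, the midpoint of an edge of $S$.*
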